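\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The range of first order Fr\'echet indices\\ in multivariate Wasserstein spaces}
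\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet index of an input of a stochastic computer code is the share of the Wasserstein variance of the output distribution that disappears when this input is known. For real outputs, the first order indices of $p$ independent inputs add up to at most one. We find what replaces this rule for outputs in $\R^d$. If $d\ge3$ and $p\ge2$, a vector $s\in[0,1]^p$ is a limit of vectors of first order indices if and only if
\[
\sum_i\lambda_is_i+\sum_{i<j}\lambda_i\lambda_j\max(s_i,s_j)\le1
\]
for every probability vector $\lambda$. Hence the supremum of the sum of the indices is $2p^2/(3p-1)$, and any number of independent inputs can each explain two thirds of the variance. When the inputs are uniform on $m$ points with $1\ll m\ll p$, the sharp share is one half. The main tool is a dual lower bound for the Wasserstein variance of random measures carried by a graph.
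\end{abstract}

\section{Introduction}

Many computer models are stochastic: what they attach to a value of the inputs is a probability distribution. Global sensitivity analysis asks how much of the variability of this distribution is due to each input. For a deterministic code with real output, the usual answer is given by the Sobol indices \cite{Sobol}. They can be read as percentages because, by the Hoeffding decomposition \cite{Hoeffding}, the first order indices of independent inputs add up to at most one.

This property has been carried over to more complicated outputs by applying the Hoeffding decomposition to Hilbert-valued features of the output. Examples are the indices for functional outputs of \cite{GJKL}, those built on indicators of balls in \cite{GKLM}, and the kernel indices of \cite{DaVeiga}. Another family of indices measures the expected decrease of a dispersion once an input is known \cite{FKR,BectZhu}. In a metric space, the natural dispersion is the Fr\'echet variance, which is also used in this way in the statistics of random objects \cite{PM,HCC}.

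Fort, Klein and Lagnoux \cite{FKL} showed that the two approaches meet for codes valued in the Wasserstein space $\cW_2(\R)$. Their Fr\'echet index is defined by a reduction of Fr\'echet variance, and it is also an integrated Sobol index of the quantile function. The definition makes sense word for word in $\cW_2(\R^d)$, that is, for a stochastic code returning several numbers. There is then no quantile function, and one may wonder which constraints the indices still obey. We have not found this question in the literature.

In this work, we answer it for the first order indices in every dimension $d\ge3$, by describing exactly the closure of the set of their possible values. This set is convex, does not depend on $d$, and contains the whole cube $[0,2/3]^p$. The constraints follow from two known curvature inequalities. Most of the work goes into proving that there are no others. We start from the device by which Andoni, Naor and Neiman \cite{ANN} embed snowflakes of finite metric spaces in $\cW_2(\R^3)$. An embedding only controls the distances between the measures that one has built, whereas a lower bound on a Fr\'echet variance must exclude every measure on $\R^3$ as a good centre. We obtain such a bound from explicit Kantorovich potentials.

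Section~\ref{sec:indices} defines the indices and states the results. The constraints are proved in Section~\ref{sec:upper}. Section~\ref{sec:graph} studies random measures carried by a graph, and Section~\ref{sec:extremal} uses them to build extremal codes. Inputs with few values are treated in Section~\ref{sec:few}. The duality argument is given in the appendix.

\section{Sensitivity indices for codes valued in $\cW_2(\R^d)$}\label{sec:indices}

Let $\cW_2(\R^d)$ be the space of probability measures on $\R^d$ with a finite second moment, with the quadratic Wasserstein distance $W_2$. Throughout, $p\ge2$ and $X=(X_1,\dots,X_p)$ has independent coordinates. A code is a measurable map $f$ with values in $\cW_2(\R^d)$, and its output
\[
\F=f(X_1,\dots,X_p)
\]
is assumed to satisfy $\E[W_2^2(\F,\delta_0)]<\infty$. We address three questions.
\begin{description}
\item[Question 1] Which vectors of first order Fr\'echet indices can occur?
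\item[Question 2] How large can the sum of these indices be?
\item[Question 3] What changes when each input takes few values?
\end{description}

\subsection{The Fr\'echet index}

The Fr\'echet variance of $\F$ is $V=\Var(\F)=\inf_\nu\E[W_2^2(\F,\nu)]$, and a minimizer is called a Fr\'echet mean. For $\bu\subset\{1,\dots,p\}$, we set
\[
V_\bu=\E[\Var(\F\mid X_\bu)]=\inf_\beta\E\bigl[W_2^2(\F,\beta(X_\bu))\bigr],
\]
where $\beta$ ranges over measurable maps into $\cW_2(\R^d)$. The two expressions agree because $\cW_2(\R^d)$ is separable.

\begin{definition}[{\cite[Section 4.2]{FKL}} for $d=1$]
If $V>0$, the \emph{Fr\'echet index} of $X_\bu$ is $S^\bu=1-V_\bu/V$. We denote by $\cR_{p,d}\subset[0,1]^p$ the closure of the set of vectors $(S^1,\dots,S^p)$, over all codes valued in $\cW_2(\R^d)$ and all independent inputs.
\end{definition}

For two codes $f$ and $\tilde f$, the triangle inequality gives
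\begin{equation}\label{eq:stab}
\Bigl|V_\bu(f)^{1/2}-V_\bu(\tilde f)^{1/2}\Bigr|\le\E\bigl[W_2^2(f(X),\tilde f(X))\bigr]^{1/2},
\end{equation}
and this includes $V=V_\emptyset$. Also, viewing $\R^d$ as a subspace of $\R^{d+1}$ changes no variance, since the orthogonal projection contracts $W_2$. Thus $\cR_{p,d}\subset\cR_{p,d+1}$.

By \cite{FKL}, $\cR_{p,1}$ is contained in the simplex $\{s\in[0,1]^p:\sum_is_i\le1\}$. Codes returning Dirac masses, whose indices are ordinary Sobol indices, fill this simplex.

\subsection{Answers to Questions 1 to 3}

For $s\in[0,1]^p$ and a probability vector $\lambda\in\R^p$, let
\[
Q_s(\lambda)=\sum_i\lambda_is_i+\sum_{i<j}\lambda_i\lambda_j\max(s_i,s_j),
\qquad
\cK_p=\Bigl\{s\in[0,1]^p:\ \max_\lambda Q_s(\lambda)\le1\Bigr\}.
\]

\begin{theorem}\label{th:main}
One has $\cR_{p,d}\subset\cK_p$ for every $d$, and $\cR_{p,d}=\cK_p$ for every $d\ge3$.
\end{theorem}

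\begin{cor}\label{cor:sum}
Let $d\ge3$.
\begin{enumerate}
\item The supremum of $S^1+\dots+S^p$ is $\dfrac{2p^2}{3p-1}$.
\item The supremum of the $k$-th largest first order index is $\dfrac{2k}{3k-1}$, and $[0,2/3]^p\subset\cR_{p,d}$.
\item A pair $0\le s_1\le s_2\le1$ lies in $\cR_{2,d}$ if and only if $s_1^2\le4s_2(1-s_2)$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:sum}]
For uniform $\lambda$, the bound $\max(s_i,s_j)\ge(s_i+s_j)/2$ gives $Q_s(\lambda)\ge\frac{3p-1}{2p^2}\sum_is_i$. This is the upper bound in 1. Taking $\lambda$ uniform on the $k$ largest coordinates gives the upper bound in 2.

Conversely, let $s$ have $k$ coordinates equal to $\sigma=2k/(3k-1)$ and the others equal to zero. If $\lambda$ gives mass $w$ to these $k$ coordinates, then $Q_s(\lambda)\le\sigma(2w-\frac{k+1}{2k}w^2)\le1$. So both bounds are sharp. The cube lies in $\cK_p$ by the case $k=p$, since $Q_s$ is nondecreasing in $s$.

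In 3, one has $Q_s(t,1-t)=ts_1+(1-t^2)s_2$, whose maximum is $s_2+s_1^2/(4s_2)$ when $s_2>0$.
\end{proof}

For instance, two independent inputs can each explain nearly $80\%$ of the variance. The infimum of their ``interaction'' $1-S^1-S^2$ is $-3/5$.

\begin{theorem}\label{th:few}
Let $d\ge3$ and $m\ge2$. Let $\Sigma_{p,m}$ be the supremum of $S^1+\dots+S^p$ when each input is uniform on $m$ points. Then
\[
\frac12-\frac{400}{m}\le\frac{\Sigma_{p,m}}{p}\le\frac12+\sqrt{\frac{m-1}{p}}
\qquad\text{and}\qquad
\liminf_{p\to\infty}\frac{\Sigma_{p,2}}{p}\ge\frac1{10}.
\]
\end{theorem}

\subsection{An example in the plane}

We do not determine $\cR_{p,2}$. The following example shows that the sum of the indices is already unbounded for $d=2$.

\begin{ex}[Toy model]\label{ex:plane}
Let $z_1,z_2,z_3\in\R^2$ be the cube roots of unity, and put $\mu_z=(\delta_z+\delta_{-z})/2$. Suppose that $\F=\mu_{z_k}$ with probability $\pi_k$. One has $W_2^2(\nu,\mu_z)\ge\int\min(|y-z|^2,|y+z|^2)\,d\nu(y)$, with equality when $\nu$ is of the form $\mu_y$. Therefore
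\[
\Var(\F)=\min_{\omega\in\{\pm1\}^3}\sum_{k<l}\pi_k\pi_l|\omega_kz_k-\omega_lz_l|^2
=\sum_{k<l}\pi_k\pi_l+2\min_{k<l}\pi_k\pi_l .
\]

Let the inputs be uniform on $\{1,2,3\}$. Let $K(x)$ be the most frequent value in $x$, a tie going to the tied value that appears first, and take $f(x)=\mu_{z_{K(x)}}$. By symmetry, $K(X)$ is uniform, so $V=5/9$. Given $X_i$, it equals $X_i$ with some probability $1/3+2t_i$ and each other value with probability $1/3-t_i$. Hence $V_i\le5/9-4t_i/3$. If $N^*$ is the number of occurrences of $K(X)$ in $X$, then $\E[N^*]=\sum_i(1/3+2t_i)$, and so
\[
S^1+\dots+S^p\ge\frac65\Bigl(\E[N^*]-\frac p3\Bigr).
\]
The right-hand side equals $16/15$ for $p=3$, and it is of order $\sqrt p$ by the central limit theorem.
\end{ex}

\section{Constraints on the first order indices}\label{sec:upper}

\subsection{Two curvature inequalities}

A random measure taking finitely many values has a Fr\'echet mean \cite{AC}. Both inequalities below are known consequences of nonnegative curvature. The first is the Lang--Schroeder--Sturm inequality \cite{LS,Sturm}, and the second is Ohta's reverse variance inequality \cite{Ohta}. We include their short proofs in our setting.

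\begin{lemma}
Let $\mu_1,\dots,\mu_k\in\cW_2(\R^d)$, let $\lambda$ be a probability vector, and let $b$ be a Fr\'echet mean of the $\mu_i$ with weights $\lambda_i$. For every $\nu\in\cW_2(\R^d)$,
\begin{align}
\sum_{i<j}\lambda_i\lambda_jW_2^2(\mu_i,\mu_j)&\le\sum_i\lambda_iW_2^2(\mu_i,\nu),\label{eq:LSS}\\
\sum_i\lambda_iW_2^2(\mu_i,\nu)&\le\sum_i\lambda_iW_2^2(\mu_i,b)+W_2^2(b,\nu).\label{eq:rev}
\end{align}
\end{lemma}

\begin{proof}
For points $y_i,z$ of a Euclidean space and $\bar y=\sum_i\lambda_iy_i$,
\begin{equation}\label{eq:euclid}
\sum_i\lambda_i|y_i-z|^2=\sum_{i<j}\lambda_i\lambda_j|y_i-y_j|^2+|\bar y-z|^2 .
\end{equation}
Glue optimal couplings of each $Y_i\sim\mu_i$ with a single $Z\sim\nu$. Taking expectations in \eqref{eq:euclid} gives \eqref{eq:LSS}.

Now glue optimal couplings of each $Y_i\sim\mu_i$, and of $Z\sim\nu$, with a single $Y\sim b$. Then $\bar Y=Y$ almost surely, since otherwise \eqref{eq:euclid} would make the law of $\bar Y$ a strictly better centre than $b$. Subtracting \eqref{eq:euclid} at $z=Y$ from \eqref{eq:euclid} at $z=Z$ and taking expectations gives \eqref{eq:rev}.
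\end{proof}

\subsection{Proof of the inclusion $\cR_{p,d}\subset\cK_p$}

In the distance appearing in \eqref{eq:stab}, every code is a limit of codes that depend on each input through a finite partition. Since $\cK_p$ is closed, we may assume that the inputs take finitely many values.

Let $\beta_i(X_i)$ be a Fr\'echet mean of $\F$ given $X_i$, and let $X'$ be an independent copy of $X$. For $i\ne j$, the measure $\beta_j(X_j')$ is independent of $\F$. Applying \eqref{eq:rev} conditionally on $(X_i,X_j')$, we get
\[
V\le\E\bigl[W_2^2(\F,\beta_j(X_j'))\bigr]\le V_i+\E\bigl[W_2^2(\beta_i(X_i),\beta_j(X_j'))\bigr].
\]
The pairs $(X_i,X_j')$ and $(X_i,X_j)$ have the same law, and $i$ and $j$ may be exchanged. Thus
\[
\E\bigl[W_2^2(\beta_i(X_i),\beta_j(X_j))\bigr]\ge V\max(S^i,S^j).
\]
Apply \eqref{eq:LSS} with $\mu_i=\beta_i(X_i)$ and $\nu=\F$, take expectations, and divide by $V$. This yields
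\[
\sum_{i<j}\lambda_i\lambda_j\max(S^i,S^j)\le\sum_i\lambda_i(1-S^i),
\]
which is the required inequality.\qed

\begin{rem}
The upper bound on the sum can also be deduced from Zolotov's theorem that $\cW_2(\R^d)$ has Markov type 2 with constant 1 \cite{Zolotov}. One applies it at time 3 to the walk that alternates between an input vector and one of its coordinates.
\end{rem}

\section{Random measures carried by a graph}\label{sec:graph}

\subsection{State of the art}

It is proved in \cite[Theorem 1]{ANN} that the square root of any finite metric embeds in $\cW_2(\R^3)$ with distortion arbitrarily close to 1. The points are joined by fine chains of atoms, and each point is represented by one additional atom. This atom is moved cheaply by shifting a whole chain by one notch.

We borrow this idea and add two things. First, chains may be shifted by a fraction of a notch, which produces the Euclidean configurations that saturate \eqref{eq:LSS}. Second, we bound from below the average squared distance to an arbitrary measure.

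\subsection{Definition}

Consider a finite connected simple graph with vertex set $\cN$ and edge set $\cA$. Each edge $e$ is oriented from $e^-$ to $e^+$ and has a length $\ell_e>0$. For $\xi\in\R^\cA$ and $g\in\R^\cN$, we write
\[
\|\xi\|^2=\sum_e\ell_e\xi_e^2,\qquad\nabla g(e)=\frac{g(e^+)-g(e^-)}{\ell_e}.
\]
Place the vertices at distinct points of the curve $t\mapsto(t,t^2,t^3)$, and draw $e$ as the segment $\gamma_e(t)=(1-t)e^-+te^+$, $0\le t\le1$. No four points of the curve are coplanar, so two segments can meet only at a common endpoint. For an integer $n\ge1$, set
\[
n_e=\Bigl\lceil\frac{n|e^+-e^-|^2}{\ell_e}\Bigr\rceil,\qquad
h_e=\frac{|e^+-e^-|}{n_e},\qquad
\ell_{e,n}=n\,n_eh_e^2,\qquad
M_n=1+\sum_en_e .
\]
Then $\ell_{e,n}\le\ell_e$, and $\ell_{e,n}\to\ell_e$ as $n\to\infty$.

\begin{definition}
For $r\in\cN$ and $\xi\in[0,1]^\cA$, let
\[
\mu_n(r,\xi)=\frac1{M_n}\Bigl(\delta_r+\sum_{e\in\cA}\sum_{k=0}^{n_e-1}\delta_{\gamma_e((k+\xi_e)/n_e)}\Bigr).
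\]
\end{definition}

Matching the atoms that have the same label $(e,k)$ gives
\begin{equation}\label{eq:lip}
nM_nW_2^2\bigl(\mu_n(r,\xi),\mu_n(r,\xi')\bigr)\le\|\xi-\xi'\|^2 .
\end{equation}
Changing $\xi_e$ from 0 to 1 replaces an atom at $e^-$ by an atom at $e^+$. So if $P$ is a simple path from $r$ to $v$ that follows the orientations, then $\mu_n(r,\ind_P)=\mu_n(v,0)$, and
\begin{equation}\label{eq:path}
nM_nW_2^2\bigl(\mu_n(r,\xi),\mu_n(v,0)\bigr)\le\|\xi-\ind_P\|^2 .
\end{equation}

\subsection{Lower bounds for the Fr\'echet variance}

For $|\theta|<1$, let $\kappa(\theta)=4|\theta|/(1-|\theta|)$. The next result is proved in Appendix~\ref{app}.

\begin{prop}\label{prop:dual}
Let $(r,\xi,g)$ be a random element of $\cN\times[0,1]^\cA\times\R^\cN$ taking finitely many values, and put $\theta_e=2\xi_e+\nabla g(e)$. Assume that $\E[g(v)]=0$ for every vertex $v$, and that $|\theta_e|<1$ and $\E[\kappa(\theta_e)]<1/2$ for every edge $e$. Then
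\[
\liminf_{n\to\infty}nM_n\Var(\mu_n(r,\xi))\ge\E\bigl[\|\xi\|^2-g(r)\bigr]-2\|\E[\xi]\|^2 .
\]
\end{prop}

We deduce a criterion that can be read off the graph. Let $\xi\in[0,1/2]^\cA$. Crossing $e$ has price $\ell_e(1-2\xi_e)$ along its orientation and $\ell_e(1+2\xi_e)$ against it. Both prices are nonnegative. The \emph{cost} of a path is $\|\xi\|^2$ plus the sum of its prices. For a simple path $P$ that follows the orientations, this is $\|\xi-\ind_P\|^2$, as in \eqref{eq:path}. Let $D_{r,\xi}(v)$ be the least cost of a path from $r$ to $v$.

\begin{prop}\label{prop:sparse}
Let $\rho,\eps>0$. Let $(r,\xi)$ be a random element of $\cN\times[0,1/2]^\cA$ taking finitely many values, with $\|\xi\|^2\le\rho$. Assume that
\[
\P(D_{r,\xi}(v)<\rho)\le\eps\quad\text{for all }v\in\cN,
\qquad
\P(\xi_e\ne0)\le\eps\quad\text{for all }e\in\cA .
\]
Then $\liminf_{n\to\infty}nM_n\Var(\mu_n(r,\xi))\ge(1-400\eps)\rho$.
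\end{prop}

The loss $400\eps$ does not depend on the size of the graph. This matters below, where the number of edges is at least $m^p$ while $\eps$ is of order $1/m$.

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
We may assume that $\eps<1/400$. Write $D=D_{r,\xi}$, and set
\[
u=(\rho-D)_+,\qquad\bar u=\E[u],\qquad\sigma=64\eps,\qquad
\xi'=(1-\sigma)\xi,\qquad g=(1-\sigma)(\bar u-u).
\]
We check that Proposition~\ref{prop:dual} applies to $(r,\xi',g)$. Clearly $g$ is centred.

By the definition of $D$, the slope $\nabla D(e)$ lies in $[-1-2\xi_e,1-2\xi_e]$. This interval contains 0, so it also contains the slope of $-u=\min(D,\rho)-\rho$. Hence $|2\xi_e-\nabla u(e)|\le1$ and $|\nabla u(e)|\le2$.

Next, $\nabla u(e)$ vanishes outside an event of probability at most $2\eps$, so $|\nabla\bar u(e)|\le4\eps$. Likewise, $2\xi_e-\nabla u(e)$ vanishes outside an event of probability at most $3\eps$. Therefore
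\[
\theta_e=2\xi_e'+\nabla g(e)=(1-\sigma)\bigl(2\xi_e-\nabla u(e)+\nabla\bar u(e)\bigr)
\]
satisfies $|\theta_e|\le1-60\eps$ and $\E|\theta_e|\le7\eps$. Thus $\E[\kappa(\theta_e)]\le28/60<1/2$.

We have $u(r)=\rho-\|\xi\|^2$ and $\bar u\le\eps\rho$. By the Cauchy--Schwarz inequality, $\|\E[\xi']\|^2\le\eps\,\E\|\xi\|^2\le\eps\rho$. Proposition~\ref{prop:dual} now gives
\begin{align*}
\liminf_nnM_n\Var(\mu_n(r,\xi'))
&\ge\E\bigl[(1-\sigma)^2\|\xi\|^2+(1-\sigma)(\rho-\|\xi\|^2)\bigr]-3\eps\rho\\
&\ge(1-2\sigma-3\eps)\rho .
\end{align*}
By \eqref{eq:stab} and \eqref{eq:lip}, replacing $\xi'$ by $\xi$ changes $(nM_n\Var)^{1/2}$ by at most $\sigma\sqrt\rho$. The lower limit in the statement is thus at least $(1-3\sigma-3\eps)^2\rho\ge(1-390\eps)\rho$.
\end{proof}

\section{Construction of extremal codes}\label{sec:extremal}

We prove that $\cK_p\subset\cR_{p,3}$, which completes the proof of Theorem~\ref{th:main}. Both sets are closed and invariant under permutations of the coordinates. Moreover, $\max_\lambda Q_s(\lambda)$ is continuous and positively homogeneous in $s$. It is therefore enough to treat a vector $s$ such that
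\[
0<s_1<\dots<s_p\qquad\text{and}\qquad\max_\lambda Q_s(\lambda)<1 .
\]
From now on, $\lambda$ is a maximizer of $Q_s$. We put $\Delta_{ij}=\max(s_i,s_j)$ for $i\ne j$, and $\Delta_{ii}=0$.

\subsection{The tree attached to the indices}

Let $T$ be the tree with vertices $c_1,\dots,c_p,t_1,\dots,t_p$, edges $c_it_i$ of length $s_i/2$, and edges $c_ic_{i+1}$ of length $(s_{i+1}-s_i)/2$. The distance in $T$ between $t_i$ and $t_j$ is $\Delta_{ij}$.

Give mass $\lambda_i$ to $t_i$, and choose as root a vertex $r$ that minimizes the mean distance to these masses. Each component of $T\setminus\{r\}$ then has mass at most $1/2$. Orient the edges away from $r$, let $P_i$ be the path from $r$ to $t_i$, and set
\[
\xi=\sum_j\lambda_j\ind_{P_j}.
\]
By the choice of $r$, all the coordinates of $\xi$ lie in $[0,1/2]$.

Let $B=\sum_{j<k}\lambda_j\lambda_k\Delta_{jk}$. Since $\|\ind_{P_i}-\ind_{P_j}\|^2=\Delta_{ij}$, identity \eqref{eq:euclid} gives
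\[
\|\xi-\ind_{P_i}\|^2=\sum_j\lambda_j\Delta_{ij}-B .
\]
The derivative of $Q_s$ at $\lambda$ towards the $i$-th vertex of the simplex is nonpositive, which reads
\[
s_i+\sum_j\lambda_j\Delta_{ij}\le\sum_k\lambda_ks_k+2B=Q_s(\lambda)+B .
\]
Combining the last two displays, we obtain for every $i$
\begin{equation}\label{eq:eta}
\eta_i:=1-s_i-\|\xi-\ind_{P_i}\|^2\ge1-Q_s(\lambda)>0 .
\end{equation}
As $\xi_e\le1/2$, we also have $\|\xi\|^2\le\|\xi-\ind_{P_i}\|^2\le1-s_i$.

\subsection{The code}

Let the inputs be uniform on $\{1,\dots,m\}$. We build a graph from the following pieces:
\begin{enumerate}
\item for each $x\in\{1,\dots,m\}^p$, a copy $T_x$ of $T$, in which $r$ and $t_i$ become $r_x$ and $t_i^x$;
\item vertices $o_{i,k}$ for $1\le i\le p$ and $1\le k\le m$, with an edge of length $\eta_i$ from $t_i^x$ to $o_{i,x_i}$ for all $x$ and $i$;
\item one more vertex $o$, with an edge of length $s_1$ from each $o_{1,k}$ to $o$.
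\end{enumerate}
Let $\xi_x$ be equal to $\xi$ on $T_x$ and to zero on all other edges. The code is
\[
f(x)=\mu_n(r_x,\xi_x).
\]

\subsection{Computation of the indices}

By \eqref{eq:eta}, the oriented path from $r_x$ to $o_{i,x_i}$ has cost $1-s_i$. For $i=1$, its extension to $o$ has cost 1. Taking $\mu_n(o_{i,X_i},0)$ and $\mu_n(o,0)$ as centres, we deduce from \eqref{eq:path} that
\begin{equation}\label{eq:up}
nM_nV_i\le1-s_i,\qquad nM_nV\le1 .
\end{equation}
For the lower bounds, write $D_x=D_{r_x,\xi_x}$. Let $U_{j,k}$ consist of $o_{j,k}$ and the vertices of all the trees $T_y$ with $y_j=k$.

\begin{lemma}\label{lem:local}
If $D_x(v)<1$, then $v\in U_{j,x_j}$ for some $j$. If $D_x(v)<1-s_i$, then $v\in U_{j,x_j}$ for some $j\ne i$.
\end{lemma}

\begin{proof}
If $v\in T_x$, every $j$ will do. Otherwise, take a simple path of least cost from $r_x$ to $v$. Its first vertex outside $T_x$ is some $o_{j,x_j}$, and its cost up to that vertex is $1-s_j$. Prices are nonnegative, so $j\ne i$ if $D_x(v)<1-s_i$.

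It remains to see that leaving $U_{j,x_j}$ from there adds at least $s_j$ to the cost. One possibility is that $j=1$ and the path takes the edge to $o$, at price $s_1$. Otherwise it enters, at $t_j^y$, a tree $T_y$ with $y_j=x_j$. Since the path is simple, $y\ne x$, and it can leave $T_y$ only from some $t_k^y$ with $k\ne j$. As $\xi_x$ vanishes on $T_y$, reaching that vertex adds $\Delta_{jk}\ge s_j$.
\end{proof}

For given $v$ and $j$, there is at most one $k$ with $v\in U_{j,k}$. By Lemma~\ref{lem:local} and independence,
\[
\P(D_X(v)<1)\le\frac pm,\qquad\P(D_X(v)<1-s_i\mid X_i)\le\frac pm .
\]
A given edge belongs to $T_X$ with probability at most $1/m$, with or without conditioning on $X_i$. We apply Proposition~\ref{prop:sparse} with $\eps=p/m$, first with $\rho=1$, and then conditionally on each value of $X_i$ with $\rho=1-s_i$. This gives
\[
\liminf_nnM_nV\ge1-\frac{400p}m,\qquad
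\liminf_nnM_nV_i\ge\Bigl(1-\frac{400p}m\Bigr)(1-s_i).
\]
Together with \eqref{eq:up}, this shows that each $S^i=1-V_i/V$ is arbitrarily close to $s_i$ when $m$, and then $n$, are large. Hence $s\in\cR_{p,3}$.\qed

\begin{rem}[Smooth codes]
Discreteness plays no role in the conclusion. Write each input as a function of a uniform variable on $[0,1]$. Approximate in $L^2$ the positions of the $M_n$ atoms by $C^\infty$ functions on $[0,1]^p$, and convolve the output with a Gaussian of small variance. By \eqref{eq:stab}, the indices move as little as we wish. So $\cK_p$ is also the closure of the range for Gaussian mixtures whose means depend smoothly on uniform inputs.
\end{rem}

\begin{rem}[The other formula for the index]
For $d=1$, the index is also written in \cite{FKL} as $\E[W_2^2(\beta_i(X_i),b)]/V$, where $b$ and $\beta_i(X_i)$ are the Fr\'echet mean and the conditional Fr\'echet mean. By \eqref{eq:rev}, this ratio is at least $S^i$ for the codes above, whichever means are chosen. Adopting it as the definition would therefore not reduce the sum.
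\end{rem}

\section{Inputs taking few values}\label{sec:few}

This section proves Theorem~\ref{th:few}.

\subsection{The upper bound}

Let $X'$ be an independent copy of $X$, and set
\[
H=W_2^2(f(X),f(X')),\qquad R=\frac mp\sum_{i=1}^p\ind_{\{X_i=X_i'\}} .
\]
By independence, $\E[H]\ge V$. Conditionally on $X_i=X_i'$, the two outputs form a Pick-Freeze pair: they are independent given the common value of $X_i$. So \eqref{eq:LSS} gives $\E[H\mid X_i=X_i']\le2V_i$, and $\E[RH]\le\frac2p\sum_iV_i$.

The variable $R$ has mean 1 and variance $(m-1)/p$. Since the inputs are uniform, it is independent of $X$, and also independent of $X'$. If $b$ is a Fr\'echet mean of $\F$, then $H\le2W_2^2(f(X),b)+2W_2^2(f(X'),b)$. Consequently,
\[
\E[(1-R)H]\le4V\,\E[(1-R)_+]=2V\,\E|1-R|\le2V\sqrt{(m-1)/p}.
\]
We conclude that $\frac2p\sum_iV_i\ge V\bigl(1-2\sqrt{(m-1)/p}\bigr)$, which is the upper bound.

\subsection{The lower bounds}

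Consider the graph whose vertices are the points $x\in\{1,\dots,m\}^p$ and the $o_{i,k}$, with an edge of length 1 from $x$ to each $o_{i,x_i}$. Take $f(x)=\mu_n(x,0)$. By \eqref{eq:path}, $nM_nV_i\le1$.

Here $D_{x,0}(v)<2$ only if $v=x$ or $v=o_{i,x_i}$ for some $i$. Proposition~\ref{prop:sparse} thus applies with $\rho=2$ and $\eps=1/m$. For $m\ge800$, it yields
\[
\liminf_nS^i\ge1-\frac1{2(1-400/m)}\ge\frac12-\frac{400}m .
\]
For $m<800$, the claimed bound is trivial.

Finally, let the inputs be uniform on $\{-1,1\}$, and fix $0<\alpha<1/10$ and $1/2<c<1$. Take as vertices the points $y\in\{-1,1\}^p$ and the $o_{i,k}$ with $k=\pm1$. Draw an edge of length $1-\alpha ky_i$ from every $y$ to every $o_{i,k}$. For $f(x)=\mu_n(x,0)$, inequality \eqref{eq:path} gives $nM_nV_i\le1-\alpha$. We use Proposition~\ref{prop:dual} with $r=X$, $\xi=0$, and the centred potential
\[
g(o_{i,k})=-\alpha kX_i,\qquad g(y)=c\bigl(2^{-p}-\ind_{\{X=y\}}\bigr).
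\]
On an edge $e$ starting from $y$, one has
\[
0\le\theta_e\le\frac{c+\alpha}{1+\alpha}<1\quad\text{if }X=y,
\qquad
|\theta_e|\le\frac{\alpha+2^{-p}}{1-\alpha}\quad\text{if }X\ne y .
\]
The first case has probability $2^{-p}$. Hence $\max_e\E[\kappa(\theta_e)]\le4\alpha/(1-2\alpha)+o(1)$ as $p\to\infty$, and this is less than $1/2$ for large $p$. For such $p$, we get $\liminf_nnM_nV\ge c(1-2^{-p})$, and therefore
\[
\frac{\Sigma_{p,2}}p\ge1-\frac{1-\alpha}{c(1-2^{-p})}.
\]
Letting $p\to\infty$, and then $c\to1$ and $\alpha\to1/10$, ends the proof.\qed

\section{Conclusion}

For a stochastic code with three or more real outputs, the first order Fr\'echet indices fill, up to closure, the explicit convex set $\cK_p$. Each index remains an expected relative reduction of variance. However, the indices are no longer parts of a whole, and one minus their sum cannot be read as a share of interaction. The extremal codes are large and were designed for the purpose, so the result describes what can be guaranteed without further assumptions, not typical behaviour.

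The case $d=2$ is not settled here, because our graphs cannot be drawn in the plane. By Example~\ref{ex:plane} and Theorem~\ref{th:main}, the supremum of the sum then lies between a multiple of $\sqrt p$ and $2p^2/(3p-1)$.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and two elementary facts}

The letters $C,C',C''$ denote positive constants that depend on the drawn graph and on the law of $(r,\xi,g)$, but not on $n$. Let $\Gamma\subset\R^3$ be the union of the segments, and extend $g$ affinely to each segment. Then $\E[g]=0$ on $\Gamma$.

Two distinct segments are either at positive distance or meet at a vertex with a nonzero angle. It follows that $g$ is $C$-Lipschitz on $\Gamma$ for the Euclidean distance, and that
\begin{equation}\label{eq:angle}
\operatorname{dist}(a,\cN)\le C|a-a'|\quad\text{whenever $a$ and $a'$ lie on distinct segments.}
\end{equation}

\begin{lemma}\label{lem:scalar}
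If $|\theta|<1$, $|\tau|\le1/2$ and $z\in\mathbb Z$, then $z^2+z(\theta-2\tau)+\kappa(\theta)\tau^2\ge0$.
\end{lemma}

\begin{proof}
Since $|\theta-2\tau|<2$, only the case $|z|=1$ needs an argument. With $a=|\theta|$ and $w=2|\tau|\le1$, it suffices to show that $w-(1-a)\le aw^2/(1-a)$. This is clear if $w\le1-a$. Otherwise, $w-(1-a)\le aw\le aw^2/(1-a)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dual}}

Put $\bar\xi=\E[\xi]$ and
\[
\theta_{e,n}=2\xi_e+\frac{g(e^+)-g(e^-)}{\ell_{e,n}},\qquad
G_e(k)=\frac1n\,g\bigl(\gamma_e(k/n_e)\bigr)\quad(0\le k\le n_e).
\]
We take $n$ large enough that $|\theta_{e,n}|<1$ and $\E[\kappa(\theta_{e,n})]\le1/2$ for all $e$. Since $\ell_{e,n}=n\,n_eh_e^2$,
\begin{equation}\label{eq:G}
G_e(k)-G_e(j)=(k-j)\,h_e^2\,(\theta_{e,n}-2\xi_e).
\end{equation}

\paragraph{The potentials.}
We regard the $M_n$ atoms of $\mu_n(r,\xi)$ as labelled, even when their positions coincide. We set $\psi(a)=-g(r)/n$ for the additional atom at $r$, and
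\[
\psi(a)=-G_e(k)+h_e^2\bigl(\xi_e^2-2\bar\xi_e^{\,2}\bigr)\quad\text{for the atom $a$ with label $(e,k)$.}
\]
For $y\in\R^3$, choose a nearest point $y^*$ of $\Gamma$ and an edge $e$ containing it. Write $y^*=\gamma_e((j+\tau)/n_e)$ with $j\in\{0,\dots,n_e\}$ and $|\tau|\le1/2$. These choices are made measurably in $y$ and are not random. Define the bounded random function
\[
\varphi(y)=G_e(j)+h_e^2\bigl[(1-\kappa(\theta_{e,n}))\tau^2-2\xi_e\tau+2\bar\xi_e^{\,2}\bigr].
\]
As $\E[G_e(j)]=0$, we have
\begin{equation}\label{eq:pos}
\E[\varphi(y)]\ge\tfrac12h_e^2(\tau-2\bar\xi_e)^2\ge0\quad\text{for every }y\in\R^3 .
\end{equation}

\paragraph{Admissibility.}
We claim that, for every $y\in\R^3$ and every atom $a$,
\begin{equation}\label{eq:adm}
\varphi(y)+\psi(a)\le|y-a|^2+\frac{C'}{n^2}\,\ind_{\{\operatorname{dist}(a,\cN)\le C''/n\}} .
\end{equation}

Suppose first that $a$ has label $(e,k)$, where $e$ is the edge chosen for $y$, and let $z=k-j$. The point $y^*$ is the projection of $y$ on this segment, so
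\[
|y-a|^2\ge|y^*-a|^2=h_e^2(\tau-z-\xi_e)^2 .
\]
Expanding the square and using \eqref{eq:G}, we find
\[
|y-a|^2-\varphi(y)-\psi(a)\ge h_e^2\bigl[z^2+z(\theta_{e,n}-2\tau)+\kappa(\theta_{e,n})\tau^2\bigr],
\]
which is nonnegative by Lemma~\ref{lem:scalar}.

Suppose now that $a$ is any other atom, and let $t=|y^*-a|$. Since $a\in\Gamma$, we have $t\le|y^*-y|+|y-a|\le2|y-a|$. Moreover, $\varphi(y)=g(y^*)/n+O(n^{-2})$ and $\psi(a)=-g(a)/n+O(n^{-2})$, uniformly in $y$ and $a$. Hence
\[
\varphi(y)+\psi(a)-|y-a|^2\le\frac{Ct}n+\frac C{n^2}-\frac{t^2}4 .
\]
For a suitable $C'$, the right-hand side never exceeds $C'/n^2$, and it is nonpositive when $t\ge C'/n$. If $t<C'/n$, then $\operatorname{dist}(a,\cN)\le C''/n$, either by \eqref{eq:angle} or because $a$ is the atom at $r$. This proves \eqref{eq:adm}.

\paragraph{End of the proof.}
The spacings $h_e$ are of order $1/n$, so the number of atoms within distance $C''/n$ of $\cN$ is bounded independently of $n$. Let $\nu\in\cW_2(\R^3)$ be arbitrary. Take an optimal coupling of $\nu$ and $\mu_n(r,\xi)$, sharing the mass equally between coincident atoms. Integrating \eqref{eq:adm} against it gives
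\[
W_2^2(\nu,\mu_n(r,\xi))\ge\int\varphi\,d\nu+\frac1{M_n}\sum_a\psi(a)-\frac C{n^2M_n}.
\]
We take expectations, and use \eqref{eq:pos} and $\E[G_e(k)]=0$:
\[
nM_n\,\E\bigl[W_2^2(\nu,\mu_n(r,\xi))\bigr]\ge-\E[g(r)]+\sum_e\ell_{e,n}\bigl(\E[\xi_e^2]-2\bar\xi_e^{\,2}\bigr)-\frac Cn .
\]
The right-hand side does not depend on $\nu$, and it converges to the announced bound.\qed

\end{document}
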